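\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{claim}{Claim}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\AP}{\hat{\mathcal{P}}}
\newcommand{\one}{\mathbf{1}}

\title{From Admission Lotteries to Fair Hiring:\\ When is equal opportunity possible?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A college that admits students on a noisy exam also influences who is later hired, because a rational employer reads each grade in light of the admission rule. Kannan, Roth and Ziani asked whether a college that knows the employer's hiring cost, and reports informative grades, can give equally able members of two groups the same chance of ending up hired. They conjectured that it cannot. We disprove this conjecture and determine exactly when such \emph{equal opportunity} is possible in their model. A rejection there resembles a \emph{deferral} in the sense of Canetti et al. Writing $\gamma$ for the ratio of grade noise to exam noise, we prove:
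\begin{itemize}
\item For two distinct Gaussian groups, equal opportunity is achievable if and only if $\gamma\ge1$ or the groups have different variances. Monotone admission rules suffice. When the variances differ, one group-blind lottery over two thresholds works, and it also leads the employer to ignore group membership.
\item For $k$ groups with arbitrary positive type densities, equal opportunity is achievable whenever $\gamma^2\ge k-1$. This bound is exact for every population that is strictly ordered by likelihood ratio.
\item For Gaussian groups, no policy gives equal opportunity at two different hiring costs. In contrast, monotone rules can make any finite number of employers ignore group membership.
\end{itemize}
\end{abstract}

\newpage
{\small\tableofcontents}
\newpage

\section{Introduction}

Few of the decisions that shape a life are made by one institution. A school decides whom to teach, an employer decides whom to hire, and each acts on partial information and in its own interest. One would like two people of equal ability to have equal prospects at the end of such a sequence. But an institution that shares this wish controls only its own step. Moreover, those who come later adapt to what it does: if a college relaxes its standard for some group, then employers rationally infer less from the diplomas of that group.

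Kannan, Roth and Ziani \cite{KRZ} gave a simple model of this difficulty. Each student has a hidden real \emph{type}, drawn from a Gaussian distribution that depends on the student's group. A college sees an exam score, which is the type plus Gaussian noise of variance $1$. It admits the student with a probability that may depend on the score and the group. An admitted student receives a grade, which is the type plus fresh Gaussian noise of variance $\gamma^2$. An employer knows the admission rules and sees the grade and the group, but not the exam score. It hires a graduate whose posterior expected type is at least a cost $C$.

The college may have two goals. \emph{Equal opportunity} asks that the probability of being admitted and then hired, given the type, not depend on the group. \emph{Irrelevance of group membership} (IGM) asks that the employer choose to apply the same grade standard to all groups. Kannan et al.\ show that both goals can be met if the exam is noiseless or if grades are withheld. With a noisy exam and informative grades, they achieve IGM for one known cost, and they prove impossibility results for each goal when the cost ranges over an interval. They leave the following question open, and conjecture that the answer is no:

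\begin{quote}
If the employer's cost is known, can a college that reports informative grades, and admits somebody, guarantee equal opportunity?
\end{quote}

Admission in this model resembles an idea of Canetti, Cohen, Dikkala, Ramnarayan, Scheffler and Smith \cite{CCDRSS}. They consider a classifier that may \emph{defer} on an individual, with a probability that depends on a calibrated score. Deferring leaves the meaning of every score intact. Yet it can turn the distribution of scores among the remaining individuals into any other distribution on the same support. From the employer's side, a rejection by the college is exactly such a deferral. So, to achieve IGM on an interval of costs, we regard the distribution of scores among admitted students as something that the college designs. Two obstacles are new in this setting: the final decision belongs to a party who responds to the design, and \cite{KRZ} require the admission probability to be monotone in the score.

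Our main result answers the question for all values of the parameters.

\begin{theorem}\label{thm:main}
Consider two groups with distinct type distributions $N(\mu_1,\sigma_1^2)$ and $N(\mu_2,\sigma_2^2)$. Fix $\gamma\in(0,\infty)$ and $C\in\R$. The following are equivalent.
\begin{enumerate}
\item Some non-trivial admission rules give equal opportunity at cost $C$.
\item Some non-trivial monotone admission rules give equal opportunity at cost $C$.
\item $\gamma\ge1$ or $\sigma_1\ne\sigma_2$.
\end{enumerate}
Equal opportunity and IGM can be achieved together at cost $C$ if and only if $\sigma_1\neq\sigma_2$, and in that case monotone rules suffice.
\end{theorem}

In \cite{KRZ} the college chooses $\gamma$. Hence the conjecture fails for every pair of groups and every cost.

\paragraph{Results: Limits of admission rules.}
The employer's strategy amounts to a grade \emph{bar} for each group. We show that if equal opportunity holds and $d$ different bars are in use, then $\gamma^2\ge d-1$ (Theorem~\ref{thm:limit}). This holds for all admission rules, monotone or not. Gaussian groups with the same variance must face different bars, which gives the negative half of Theorem~\ref{thm:main}. We also show that equal opportunity cannot hold at even two costs (Proposition~\ref{prop:two-costs}). The impossibility in \cite{KRZ} concerns an interval of costs and monotone rules.

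\paragraph{Results: Equal opportunity by deferrals.}
We give two constructions. In the first, the college uses the exam score to simulate independent \emph{mock grades}, and makes each applicant clear the bars that the \emph{other} groups will face later. Then everybody must clear the same collection of bars. This works for $k$ groups, Gaussian or not, whenever $\gamma^2\ge k-1$ (Theorem~\ref{thm:mock}).

In the second, the college reshapes the distribution of scores so that the employer selects prescribed bars. We show that the reshaping can be made monotone, at the price of lowering the bars by a common amount. For any number of Gaussian groups with distinct variances, and any $\gamma$, this yields a single group-blind monotone rule that achieves both goals. Combining the two constructions, we find that for a general Gaussian population and unrestricted rules the critical value of $\gamma^2$ is $r-1$, where $r$ is the largest number of groups sharing a variance (Theorem~\ref{thm:reshape} and Proposition~\ref{prop:ordered}).

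\paragraph{Results: Many employers.}
Monotone rules achieve IGM for any finite set of costs. For an interval of costs, unrestricted rules achieve IGM exactly when the precisions $1/\sigma_i^2$ of any two groups differ by less than $1$ (Theorem~\ref{thm:igm} and Proposition~\ref{prop:igm-limit}). Table~\ref{tab:summary} collects the answers for two groups.

\begin{table}[ht]
\centering
\begin{tabular}{l|c|c}
Goal & Monotone rules & All rules\\ \hline
Equal opportunity, one cost & iff $\gamma\ge1$ or $\sigma_1\ne\sigma_2$ & iff $\gamma\ge1$ or $\sigma_1\ne\sigma_2$\\
Equal opportunity and IGM, one cost & iff $\sigma_1\ne\sigma_2$ & iff $\sigma_1\ne\sigma_2$\\
Equal opportunity, two or more costs & never & never\\
IGM, finitely many costs & always & always\\
IGM, an interval of costs & never (cf.\ \cite{KRZ}) & iff $|\sigma_1^{-2}-\sigma_2^{-2}|<1$
\end{tabular}
\caption{What a college can achieve for two distinct Gaussian groups.}
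\label{tab:summary}
\end{table}

\paragraph{Extensions and open problems.}
The two-group problem posed in \cite{KRZ} is settled completely. For $k\ge3$ Gaussian groups, two questions remain when $1<r<k$. We do not decide the boundary case $\gamma^2=r-1$, and we do not know whether monotone rules suffice when $r-1<\gamma^2<k-1$. We also leave open which policy, among those giving equal opportunity, leads to the most hires.

\subsection{Related work}

The model, the fairness goals and the conjecture are those of \cite{KRZ}, which is the closest earlier work. The evidence offered there for the conjecture concerns deterministic rules and does not cover $\gamma=1$. We know of no later work that resolves it. The model belongs to the theory of statistical discrimination that goes back to Phelps \cite{Phelps}. Randomized group-blind admission appears, with a different purpose, in the work of Chan and Eyster \cite{CE}.

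The use of score-dependent deferrals to reshape and equalize distributions of calibrated scores is from Canetti et al.\ \cite{CCDRSS}. Their types are binary, and they do not consider a later party who observes a new signal and best-responds. Theorem~\ref{thm:igm}(b) and Example~\ref{ex:min} are direct adaptations of their method, and Lemma~\ref{lem:monotone} is a monotone counterpart of it.

For binary types, equal opportunity was defined by Hardt, Price and Srebro \cite{HPS}. Reich and Vijaykumar \cite{RV} design calibrated scores that give equal error rates at a decision maker's known cutoff. Blum, Stangl and Vakilian \cite{BSV} equalize opportunity in a screening pipeline under central control, by randomly discarding candidates early to offset differences in later pass rates. Mock grades are similar in spirit. Here, however, the offset must be exact for a continuum of hidden types, and the later test changes in response to it.

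Splitting one Gaussian observation into independent noisier ones (Lemma~\ref{lem:split}) is a known device in statistics, often called data fission \cite{RY,LDWR}. Our tools from convexity and complex analysis are classical, and we state them where they are used.

\section{Preliminaries}\label{sec:prelims}

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. There are $k\ge2$ groups. A student in group $i$ has a type $T$ with density $p_i$, which we assume is positive and continuous on $\R$ and has a finite mean. We call the population \emph{Gaussian} if each $p_i$ is the density of $N(\mu_i,\sigma_i^2)$ and the pairs $(\mu_i,\sigma_i)$ are distinct.

The exam score is $S=T+Z$ and the grade is $G=T+\gamma Z'$. Here $0<\gamma<\infty$, and $Z,Z'$ are standard normal variables, independent of each other and of $T$. For $g\in\R$ we abbreviate
\[
\phi_g(t)=\phi\Big(\frac{t-g}{\gamma}\Big),\qquad \Phi_g(t)=\Phi\Big(\frac{t-g}{\gamma}\Big)=\Pr[G\ge g\mid T=t].
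\]

\begin{definition}[Admission rule]
An \emph{admission rule} is a measurable function $A:\R\to[0,1]$. A student with score $s$ is admitted with probability $A(s)$, using independent coins. A student of type $t$ is therefore admitted with probability
\[
x_A(t)=\int A(s)\,\phi(s-t)\,ds .
\]
The rule is \emph{non-trivial} if it is not zero almost everywhere, and \emph{monotone} if it is non-decreasing. A \emph{lottery over $n$ thresholds} is a convex combination of at most $n$ rules of the form $\one[s\ge\beta]$, with $\beta\in\R$.
\end{definition}

A \emph{policy} consists of a non-trivial rule $A_i$ for each group. We write $x_i=x_{A_i}$, so that $0<x_i\le1$. The policy is \emph{monotone} if all its rules are, and \emph{group blind} if they coincide.

We will use two elementary facts.

\begin{fact}\label{fact:sign}
Let $f$ be integrable, let $\rho>0$, and let $h(s)=\int f(t)\phi((s-t)/\rho)\,dt$. If $f(t)$ has a fixed nonzero sign for all large $t$, then $h(s)$ has that sign for all large $s$. The same holds at $-\infty$.
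\end{fact}
\begin{proof}
By symmetry, suppose that $f>0$ on $(R,\infty)$. The sign of $h(s)$ is that of $\int f(t)e^{-t^2/2\rho^2}e^{st/\rho^2}dt$. For $s\ge0$, the range $t>R$ contributes at least $ce^{s(R+1)/\rho^2}$ for some constant $c>0$. The range $t\le R$ contributes at most $\|f\|_1e^{sR/\rho^2}$ in absolute value.
\end{proof}

\begin{fact}\label{fact:ratio}
Let $T_1,T_2$ have positive densities $f_1,f_2$ and finite variances.
\begin{enumerate}
\item[(a)] If $f_1/f_2$ is non-decreasing, then $\E T_1\ge\E T_2$. The inequality is strict if $f_1/f_2$ is strictly increasing.
\item[(b)] If $\log(f_1/f_2)=at^2+bt+c$ is not constant and $\E T_1=\E T_2$, then $a(\Var\, T_1-\Var\, T_2)>0$.
\end{enumerate}
\end{fact}
\begin{proof}
For (a), put $\ell=f_1/f_2$ and $m=\E T_2$. Then $\E T_1-m=\int(t-m)(\ell(t)-\ell(m))f_2(t)\,dt$, and the integrand is non-negative (positive for $t\ne m$ in the strict case). For (b), the stated quantity equals $\int(f_1-f_2)\log(f_1/f_2)$, which is positive.
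\end{proof}

\subsection{The Employer's Bar}

Given admission and the grade $g$, the type of a student in group $i$ has density proportional to $p_i\,x_i\,\phi_g$. Let $m_i(g)$ and $V_i(g)$ be the mean and variance of this posterior. An employer with cost $C$ hires exactly when $m_i(g)\ge C$. The following properties are standard (compare \cite{KRZ}).

\begin{proposition}\label{prop:bar}
Under any policy, $m_i$ is a real-analytic increasing bijection of $\R$, and $m_i'=V_i/\gamma^2$.
\end{proposition}
\begin{proof}[Proof of Proposition~\ref{prop:bar}]
The function $M_i(\theta)=\int e^{\theta t}p_i(t)x_i(t)\phi_0(t)\,dt$ is entire and positive on $\R$. We have $m_i(g)=(\log M_i)'(g/\gamma^2)$ and $V_i(g)=(\log M_i)''(g/\gamma^2)>0$. For any $C$, apply Fact~\ref{fact:sign} to $f=(t-C)p_ix_i$ with $\rho=\gamma$. It shows that $m_i-C$ takes both signs, so $m_i$ is onto.
\end{proof}

Thus a graduate from group $i$ is hired exactly when the grade is at least the \emph{bar} $g_i(C)=m_i^{-1}(C)$. The bar is characterized by
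\begin{equation}\label{eq:bar}
g_i(C)=g\quad\Longleftrightarrow\quad\int(t-C)\,p_i(t)\,\phi_g(t)\,x_i(t)\,dt=0 .
\end{equation}
For a prescribed $g$, this is a single linear condition on $A_i$.

\subsection{Accuracy Profiles}

In a Gaussian population, the exam score of a student in group $i$ is equivalent to the \emph{calibrated score} $\hat S=\E[T\mid S]=(\mu_i+\sigma_i^2S)/(1+\sigma_i^2)$. Given $\hat S$, the type has law $N(\hat S,v_i)$, where $1/v_i=1+1/\sigma_i^2$. Following \cite{CCDRSS}, we call the density $\AP_i$ of $\hat S$ the \emph{accuracy profile} of the group. It is the density of $N(\mu_i,\sigma_i^2-v_i)$. The next fact is the continuous form of \cite[Theorem 4.1]{CCDRSS}.

\begin{fact}\label{fact:defer}
Let $Q$ be a probability density with $Q\le M\AP_i$ for a constant $M$. Admit with probability $Q(\hat S)/(M\AP_i(\hat S))$. Then among the admitted students of group $i$, the score $\hat S$ has density $Q$ and the type has law $Q*N(0,v_i)$.
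\end{fact}

The first assertion is Bayes' rule. The second holds because admission is independent of $T$ given $\hat S$.

\subsection{Fairness Goals}

\begin{definition}[\cite{KRZ}]
A policy satisfies
\begin{itemize}
\item \emph{equal opportunity at cost $C$} if the function $x_i\cdot\Phi_{g_i(C)}$ is the same for all groups $i$;
\item \emph{IGM at cost $C$} if the bar $g_i(C)$ is the same for all groups $i$;
\item \emph{strong IGM} if the law of the type given admission is the same in all groups, that is, if the functions $p_ix_i$ are proportional.
\end{itemize}
\end{definition}

Here $x_i(t)\Phi_{g_i(C)}(t)$ is the probability that a student of type $t$ is admitted and hired. Strong IGM implies IGM at every cost.

\section{The Limits of Admission Rules}\label{sec:limits}

The policies in this section need not be monotone.

\subsection{Precise Grades Allow Few Bars}

\begin{theorem}\label{thm:limit}
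Suppose that a policy gives equal opportunity at cost $C$, and that the bars $g_1(C),\dots,g_k(C)$ take $d$ distinct values. Then $\gamma^2\ge d-1$.
\end{theorem}

The idea is to let the type be a complex number. Equal opportunity forces the admission probability of one group to vanish at almost all the complex zeros of the other groups' functions $\Phi_g$. So it is essentially divisible by $d-1$ such functions. Each of them grows like $e^{u^2/2\gamma^2}$ along the imaginary axis, whereas an admission probability grows at most like $e^{u^2/2}$.

We collect what is needed. For $z=t+\mathrm{i}u$ we have $|\phi(s-z)|=\phi(s-t)e^{u^2/2}$. Hence every $x_A$ extends to an entire function, and
\begin{equation}\label{eq:growth}
|x_A(t+\mathrm{i}u)|\le e^{u^2/2}.
\end{equation}
Taking $A=\one[s\ge0]$ gives the same bound for $\Phi$. We also use the classical asymptotic formula \cite[\S7.12]{DLMF}
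\begin{equation}\label{eq:mills}
\Phi(-z)=\frac{\phi(z)}{z}\,(1+o(1))\qquad\text{as }|z|\to\infty,\text{ uniformly for }|\arg z|\le 2\pi/3 ,
\end{equation}
and the following form of the Phragm\'en--Lindel\"of principle, due to Carlson (see \cite[\S5.8]{Titchmarsh}).

\begin{fact}\label{fact:carlson}
Let $F$ be analytic in the open upper half-plane and continuous on its closure. Suppose that for some $a,c>0$ we have $|F(w)|=O(e^{a|w|})$ on the half-plane and $|F(w)|=O(e^{-c|w|})$ on the real line. Then $F\equiv0$.
\end{fact}

Two lemmas let us carry out the division.

\begin{lemma}\label{lem:zeros}
If $g\ne g'$, then $\Phi_g$ and $\Phi_{g'}$ have finitely many common complex zeros.
\end{lemma}
\begin{proof}
Otherwise, with $\delta=|g-g'|/\gamma$, there are points $z_n$ with $|z_n|\to\infty$ and $\Phi(z_n)=\Phi(z_n+\delta)=0$. By \eqref{eq:mills}, $\Phi$ has no zeros of large modulus in the closed left half-plane. So $\mathrm{Re}\,z_n>0$ for large $n$. Since $\Phi(-z)=1-\Phi(z)$, formula \eqref{eq:mills} then gives $\phi(z_n)/z_n\to1$ and $\phi(z_n+\delta)/(z_n+\delta)\to1$. Hence $\phi(z_n+\delta)/\phi(z_n)\to1$. But the modulus of this ratio is $e^{-\delta\,\mathrm{Re}\,z_n-\delta^2/2}\le e^{-\delta^2/2}<1$.
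\end{proof}

The second lemma is standard.

\begin{lemma}\label{lem:quotient}
Let $N$ and $D$ be entire functions bounded by $e^{O(1+|z|^2)}$, with $D(0)\ne0$. If $Y=N/D$ is entire, then $|Y(z)|\le e^{O(1+|z|^2)}$.
\end{lemma}
\begin{proof}
Let $\langle\cdot\rangle$ denote the average over the circle $|z|=2R$, and write $\log=\log^+-\log^-$. Jensen's formula gives $\langle\log|D|\rangle\ge\log|D(0)|$. Therefore
\[
\langle\log^+|Y|\rangle\le\langle\log^+|N|\rangle+\langle\log^-|D|\rangle\le\langle\log^+|N|\rangle+\langle\log^+|D|\rangle-\log|D(0)|=O(1+R^2).
\]
The function $\log^+|Y|$ is subharmonic, and the Poisson kernel of this circle is at most $3$ at points with $|z|\le R$. So $\log^+|Y(z)|\le3\langle\log^+|Y|\rangle$ at those points.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Write $g_j=g_j(C)$, and number the groups so that $g_1,\dots,g_d$ are distinct. Suppose for contradiction that
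\[
\kappa:=\frac12\Big(\frac{d-1}{\gamma^2}-1\Big)>0 .
\]
Equal opportunity says that $x_1\Phi_{g_1}=x_j\Phi_{g_j}$ on $\R$, and hence on $\mathbb{C}$. Let $D=\prod_{j=2}^d\Phi_{g_j}$.

By Lemma~\ref{lem:zeros}, all but finitely many zeros of $D$ are zeros of exactly one of $\Phi_{g_1},\dots,\Phi_{g_d}$, say of $\Phi_{g_j}$ with $j\ge2$. At such a point, the identity $x_1\Phi_{g_1}=x_j\Phi_{g_j}$ shows that $x_1$ vanishes to at least the same order as $D$. So $x_1/D$ has finitely many poles, and there is a nonzero polynomial $q$ for which
\[
Y=q\,x_1/D
\]
is entire. By \eqref{eq:growth} and Lemma~\ref{lem:quotient}, $|Y(z)|\le e^{O(1+|z|^2)}$.

We bound $Y$ on two rays. For real $t\ge0$ we have $x_1(t)\le1$ and $D(t)\ge D(0)>0$, so $|Y(t)|$ grows at most polynomially. For $z=\mathrm{i}u$ with $u\to+\infty$, the argument of $(g_j-\mathrm{i}u)/\gamma$ tends to $-\pi/2$. So \eqref{eq:mills} gives $|\Phi_{g_j}(\mathrm{i}u)|\ge c\,e^{u^2/2\gamma^2}/u$ for some $c>0$ and all large $u$. Together with \eqref{eq:growth}, this bounds $|Y(\mathrm{i}u)|$ by a polynomial in $u$ times $e^{-\kappa u^2}$.

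On the closed upper half-plane, define $F(w)=Y(\sqrt w)\,e^{-\kappa w/2}$, taking the square root in the first quadrant. Then $|F(w)|\le e^{O(1+|w|)}$. On each half of the real line, $|F(w)|$ is at most a polynomial in $|w|$ times $e^{-\kappa|w|/2}$. Fact~\ref{fact:carlson} gives $F\equiv0$. Hence $x_1\equiv0$, contradicting the non-triviality of $A_1$.
\end{proof}

Call a set of groups \emph{strictly ordered} if $p_i/p_j$ is strictly monotone for any two of them. In a Gaussian population, groups with a common variance are strictly ordered.

\begin{proposition}\label{prop:ordered}
Suppose that some $r$ groups are strictly ordered. Under any policy that gives equal opportunity at cost $C$, these groups face $r$ distinct bars. In particular $\gamma^2\ge r-1$, and IGM fails at $C$ if $r\ge2$.
\end{proposition}
\begin{proof}[Proof of Proposition~\ref{prop:ordered}]
Suppose that two of these groups, $i$ and $j$, face the same bar $g$. Equal opportunity gives $x_i=x_j$. So the ratio of their posterior densities at grade $g$ is proportional to $p_i/p_j$. By Fact~\ref{fact:ratio}(a) the posterior means differ, yet both equal $C$. Thus the bars are distinct, and Theorem~\ref{thm:limit} applies.
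\end{proof}

\subsection{Equal Opportunity at Two Costs}

\begin{proposition}\label{prop:two-costs}
In a Gaussian population, every policy gives equal opportunity at no more than one cost.
\end{proposition}
\begin{proof}[Proof of Proposition~\ref{prop:two-costs}]
Suppose that equal opportunity holds at $C$, and write $g_i=g_i(C)$. By \eqref{eq:mills},
\[
\log\frac{x_1(t)}{x_2(t)}=\log\frac{\Phi_{g_2}(t)}{\Phi_{g_1}(t)}=\frac{g_2-g_1}{\gamma^2}\Big(t-\frac{g_1+g_2}{2}\Big)+o(1)\qquad\text{as }t\to-\infty .
\]

\emph{Case 1: $x_1\not\equiv x_2$.} Then $g_1\ne g_2$, and the display shows that the policy determines both $g_2-g_1$ and $g_1+g_2$. So it determines $C=m_1(g_1)$.

\emph{Case 2: $x_1\equiv x_2$.} Then $g_1=g_2$, and this common bar is a zero of $m_1-m_2$. At every grade, the log-ratio of the two posterior densities is a non-constant polynomial of degree at most two. Its $t^2$ coefficient is $a=(\sigma_2^{-2}-\sigma_1^{-2})/2$, which does not depend on the grade. By Fact~\ref{fact:ratio}(b) and Proposition~\ref{prop:bar}, we have $a\,(m_1-m_2)'>0$ at every zero of $m_1-m_2$. A smooth function that crosses zero strictly, and in the same direction, at each of its zeros has at most one zero. So again the policy determines $g_1$, and hence $C$.
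\end{proof}

\subsection{IGM on an Interval of Costs}

Parts (a) and (b) below are in the spirit of the impossibility results of \cite{KRZ}; we prove them in the generality that we need. Part (c) identifies the obstruction that remains when monotonicity is dropped.

\begin{proposition}\label{prop:igm-limit}
In a Gaussian population, suppose that a policy satisfies IGM at every cost in an interval of positive length. Then
\begin{enumerate}
\item[(a)] it satisfies strong IGM;
\item[(b)] it is not monotone;
\item[(c)] $|\sigma_i^{-2}-\sigma_j^{-2}|<1$ for all $i,j$.
\end{enumerate}
\end{proposition}
\begin{proof}[Proof of Proposition~\ref{prop:igm-limit}]
(a) The analytic functions $m_i$ and $m_j$ agree on an interval, and hence everywhere. So the transforms $M_i$ and $M_j$ from the proof of Proposition~\ref{prop:bar} are proportional. By uniqueness of Laplace transforms, so are $p_ix_i$ and $p_jx_j$.

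(b) Under a monotone policy, each $x_i(t)$ has a positive limit as $t\to\infty$. By (a), $p_1/p_2$ would then have a finite positive limit. But it is the exponential of a non-constant polynomial.

(c) Suppose that $\sigma_j^{-2}-\sigma_i^{-2}\ge1$. By (a) and the bound $x_j\le1$, there are constants $b,c$ with $x_i(t)\le c\,e^{-t^2/2+bt}$ for all $t$. Since $x_i(t)=e^{-t^2/2}\int A_i(s)\phi(s)e^{st}ds$, we get $\int A_i(s)\phi(s)e^{(s-b)t}ds\le c$ for all $t$. Letting $t\to+\infty$ and $t\to-\infty$ shows that $A_i=0$ almost everywhere, a contradiction.
\end{proof}

\section{Admission Rules as Deferrals}\label{sec:deferrals}

We now construct policies that match these limits.

\subsection{Deferring by Mock Grades}

\begin{theorem}\label{thm:mock}
Consider any $k$ groups, not necessarily Gaussian, and any cost $C$. If $\gamma^2\ge k-1$, then some monotone policy gives equal opportunity at $C$. If $k=2$ and $\gamma=1$, its rules can be taken to be deterministic thresholds.
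\end{theorem}

By Proposition~\ref{prop:ordered}, the condition $\gamma^2\ge k-1$ is also necessary whenever the $k$ groups are strictly ordered.

The proof of Theorem~\ref{thm:limit} suggests what to aim for: $x_i$ should be the product of the other groups' functions $\Phi_{g_j}$. We first show that deferrals can produce such a product. We then find bars that are consistent with the employer's response to them.

\begin{lemma}\label{lem:split}
Let $\rho_1,\dots,\rho_n>0$ satisfy $\sum_j\rho_j^{-2}\le1$, and let $B_1,\dots,B_n:\R\to[0,1]$ be measurable. There is an admission rule $A$ with
\[
x_A(t)=\prod_{j=1}^n\E\,B_j(t+\rho_jZ).
\]
If every $B_j$ is non-decreasing, then $A$ is monotone. If $n=1$ and $\rho_1=1$, then $A=B_1$.
\end{lemma}
\begin{proof}
Let $J$ be the all-ones matrix and let $\Sigma=\mathrm{diag}(\rho_1^2,\dots,\rho_n^2)-J$. By the Cauchy--Schwarz inequality, $(\sum_j a_j)^2\le\sum_j\rho_j^2a_j^2$ for all $a\in\R^n$. So $\Sigma$ is positive semidefinite. Let $W\sim N(0,\Sigma)$ be independent of everything else, and put $A(s)=\E\prod_jB_j(s+W_j)$. Given $T=t$, the vector $(S+W_j)_j$ is Gaussian, with all means $t$ and with covariance $J+\Sigma$. Its coordinates are therefore independent, with laws $N(t,\rho_j^2)$. This gives the formula for $x_A$. The other assertions are clear from the definition of $A$.
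\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mock}]
Fix $b\in\R^k$. For each group $i$, apply Lemma~\ref{lem:split} to the $k-1$ functions $\one[s\ge b_j]$, $j\ne i$, each with noise level $\gamma$. This gives a monotone rule whose admission probability is
\[
x_i^b=\prod_{j\ne i}\Phi_{b_j}.
\]
Let $F_i(b)$ be the mean of the density proportional to $p_i\,\phi_{b_i}\,x_i^b$. It is continuous in $b$ by dominated convergence.

Suppose that $F_i(b)=C$ for all $i$. Then the bar of group $i$ is $b_i$. So a student of type $t$, in any group, is admitted and hired with probability $\prod_{j=1}^k\Phi_{b_j}(t)$. It remains to find such a $b$.

By Proposition~\ref{prop:bar}, applied to the rule that admits everybody, there is a number $U$ such that for all $i$ the density proportional to $p_i\phi_U$ has mean above $C$. Since $x_i^b$ is increasing, Fact~\ref{fact:ratio}(a) gives
\[
F_i(b)>C\qquad\text{whenever }b_i=U .
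\]
By Proposition~\ref{prop:bar} again, there is $L<U$ such that for all $i$ the density proportional to $p_i\phi_L\Phi_U^{k-1}$ has mean below $C$. If $b_j\le U$, then $\Phi_U/\Phi_{b_j}$ is non-decreasing, because $\Phi$ is log-concave. So Fact~\ref{fact:ratio}(a) gives
\[
F_i(b)<C\qquad\text{whenever }b\in[L,U]^k\text{ and }b_i=L .
\]
The Poincar\'e--Miranda theorem states that $k$ continuous functions on a $k$-dimensional box have a common zero if, for each $i$, the $i$th function is negative on one face orthogonal to the $i$th axis and positive on the opposite face. Applying it to the functions $F_i-C$ gives the required $b$.

When $k=2$ and $\gamma=1$, the rules are $A_1=\one[s\ge b_2]$ and $A_2=\one[s\ge b_1]$.
\end{proof}

\begin{example}[Exchanged thresholds]\label{ex:swap}
Let the types be $N(-1,1)$ in group 1 and $N(0,1)$ in group 2, with $\gamma=1$ and $C=0$. Put $u_i=(\mu_i+b_i)/2$ and $\psi=\phi/\Phi$. The equations $F_i(b)=0$ become
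\[
u_i+\frac{1}{\sqrt6}\,\psi\bigg(\frac{u_i-b_{3-i}}{\sqrt{3/2}}\bigg)=0,\qquad i=1,2 .
\]
Numerically, $b_1\approx0.77$ and $b_2\approx-1.37$. A student in group 1 needs $-1.37$ on the exam and then a grade of $0.77$. A student in group 2 needs $0.77$ on the exam and then a grade of $-1.37$. The college admits about $60\%$ of group 1 and $29\%$ of group 2.
\end{example}

\subsection{Reshaping the Distribution of Scores}

When grades are more precise than the exam, not even one mock grade can be simulated. By Theorem~\ref{thm:limit}, the college must then induce a common bar, and so it must also use a common rule. This turns out to be possible whenever the variances differ.

\begin{theorem}\label{thm:reshape}
Consider a Gaussian population of $k$ groups and any cost $C$. Let $r$ be the largest number of groups that share a variance.
\begin{enumerate}
\item[(a)] If $r=1$, then for every $\gamma$ some group-blind lottery over $k$ thresholds gives both equal opportunity and IGM at $C$.
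\item[(b)] If $\gamma^2>r-1$, then some policy gives equal opportunity at $C$.
\end{enumerate}
\end{theorem}

By \eqref{eq:bar}, prescribing the bars imposes $k$ linear conditions on the admission rule. Deferrals can give the scores any relative weights. So the conditions can be met as long as every nonzero combination of them takes both signs as the score varies. The weights found in this way are not monotone. However, a steep exponential tilt turns them into a monotone rule, and the only effect of the tilt is to lower all the bars by the same amount. The next definition and lemma make this precise.

\begin{definition}[Balanced family]
Let $\rho>0$. Integrable functions $f_1,\dots,f_n$ are \emph{$\rho$-balanced} if for every nonzero $\lambda\in\R^n$ there is an $s\in\R$ with $\int\sum_j\lambda_jf_j(t)\,\phi((s-t)/\rho)\,dt>0$.
\end{definition}

\begin{lemma}[Monotone deferrals]\label{lem:monotone}
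Let $f_1,\dots,f_n$ be $\rho$-balanced.
\begin{enumerate}
\item[(a)] There is a non-trivial $B:\R\to[0,1]$ such that $\int f_j(t)\,\E B(t+\rho Z)\,dt=0$ for all $j$.
\item[(b)] If $\rho=1$, then for every sufficiently large $K$ there is a lottery $A$ over $n$ thresholds such that $\int f_j(t)\,e^{-Kt}\,x_A(t)\,dt=0$ for all $j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Define $h:\R\to\R^n$ by $h_j(s)=\int f_j(t)\phi((s-t)/\rho)\,dt$. This function is bounded and continuous. By assumption, its image lies in no closed half-space whose boundary passes through $0$. So $0$ is interior to the convex hull of the image. Hence there are a finite set $I\subset\R$ and an $\eta>0$ such that the convex hull of $h(I)$ contains the ball of radius $\eta$ about $0$.

For $K>0$, define the continuous function
\[
H_K(\beta)=K\int_0^\infty h(\beta+v)\,e^{-Kv}\,dv .
\]
It tends to $h(\beta)$ as $K\to\infty$. So for all large $K$ we have $\|H_K(\beta)-h(\beta)\|<\eta$ for every $\beta\in I$. Then $\max_{\beta\in I}\langle\lambda,H_K(\beta)\rangle>0$ for every unit vector $\lambda$, and therefore $0$ lies in the convex hull of $H_K(I)$.

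Fenchel's refinement of Carath\'eodory's theorem states that every point in the convex hull of a compact connected subset of $\R^n$ is a convex combination of $n$ points of that subset (see \cite{Eggleston}). Apply it to $H_K([\min I,\max I])$. We obtain points $\beta_1,\dots,\beta_n$ and weights $c_l\ge0$ summing to $1$, such that
\begin{equation}\label{eq:zero}
\sum_{l=1}^nc_l\,H_K(\beta_l)=0 .
\end{equation}

For (a), take $B(s)=\sum_lc_l\,e^{-K(s-\beta_l)}\one[s\ge\beta_l]$. By Fubini's theorem, $\int f_j(t)\,\E B(t+\rho Z)\,dt=\rho^{-1}\int B(s)h_j(s)\,ds$. This is zero by \eqref{eq:zero}.

For (b), we use the identity $e^{-Kt}\phi(s+K-t)=e^{-Ks-K^2/2}\phi(s-t)$. Multiplying it by $f_j(t)$, and integrating over $s\ge\beta$ and $t\in\R$, gives
\[
\int f_j(t)\,e^{-Kt}\,\Phi(t-\beta-K)\,dt=\frac{e^{-K\beta-K^2/2}}{K}\,\big(H_K(\beta)\big)_j .
\]
The function $\Phi(t-\beta-K)$ is the admission probability of the threshold $\beta+K$. Let $A$ choose the threshold $\beta_l+K$ with probability proportional to $c_le^{K\beta_l}$. The conclusion again follows from \eqref{eq:zero}.
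\end{proof}

The factor $e^{-Kt}$ in part (b) only moves the bar, because as functions of $t$,
\begin{equation}\label{eq:shift}
e^{-Kt}\,\phi_g(t)\ \propto\ \phi_{g-K\gamma^2}(t).
\end{equation}

To verify balance, we compare tails.

\begin{claim}\label{claim:tails}
Let $w_1,\dots,w_k$ be positive functions such that $(1+|t|)w_i(t)$ is integrable. Suppose that for all $i<j$ we have $w_i(t)/w_j(t)\to\infty$, both as $t\to+\infty$ and as $t\to-\infty$. Then the functions $(t-C)w_i(t)$ are $\rho$-balanced for every $\rho>0$.
\end{claim}
\begin{proof}
Let $\lambda_i$ be the first nonzero coordinate of $\lambda$. The function $(t-C)\sum_j\lambda_jw_j(t)$ has the sign of $\lambda_i$ near $+\infty$, and the opposite sign near $-\infty$. Apply Fact~\ref{fact:sign} at the end where it is positive.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reshape}]
Number the groups by decreasing variance, breaking ties by increasing mean.

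(a) The variances are distinct, so the functions $w_i=p_i\phi_0$ satisfy the hypothesis of Claim~\ref{claim:tails}. By Lemma~\ref{lem:monotone}(b) and \eqref{eq:shift}, there are a number $K$ and a lottery $A$ over $k$ thresholds such that
\[
\int(t-C)\,p_i(t)\,\phi_{-K\gamma^2}(t)\,x_A(t)\,dt=0\qquad\text{for all }i .
\]
Use $A$ for every group. By \eqref{eq:bar}, every group faces the bar $-K\gamma^2$, so IGM holds. All groups have the same rule and the same bar, so equal opportunity holds as well.

(b) Choose $\Delta>\gamma^2\max_{i,j}|\mu_i-\mu_j|/\min_i\sigma_i^2$, and let $b_a=-a\Delta$ for $a=1,\dots,r$. Let $a(i)$ be the rank of $\mu_i$, in increasing order, among the groups with variance $\sigma_i^2$. We will make group $i$ face the bar $g_i:=b_{a(i)}$. With $\psi=\phi/\Phi$, put
\[
w_i(t)=p_i(t)\,\phi_{g_i}(t)\prod_{a\ne a(i)}\Phi_{b_a}(t)=p_i(t)\,\psi\Big(\frac{t-g_i}{\gamma}\Big)\prod_{a=1}^r\Phi_{b_a}(t).
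\]
We have $\psi(u)\sim\phi(u)$ as $u\to+\infty$, and $\psi(u)\sim|u|$ as $u\to-\infty$. Hence
\[
\log\frac{w_i(t)}{w_j(t)}=\log\frac{p_i(t)}{p_j(t)}+
\begin{cases}(g_i-g_j)\,t/\gamma^2+O(1)&\text{as }t\to+\infty,\\ o(1)&\text{as }t\to-\infty.\end{cases}
\]
Let $i<j$. If $\sigma_i>\sigma_j$, then $\log(p_i/p_j)$ has a positive quadratic term, so the right side tends to $+\infty$ at both ends. Otherwise $\sigma_i=\sigma_j$ and $\mu_i<\mu_j$, so that $g_i-g_j\ge\Delta$. In this case $\log(p_i/p_j)$ is linear, with a slope in $(-\Delta/\gamma^2,0)$. Again the right side tends to $+\infty$ at both ends. So Claim~\ref{claim:tails} applies.

Define $\rho$ by $\rho^{-2}=1-(r-1)/\gamma^2$, which is positive by assumption. Lemma~\ref{lem:monotone}(a) gives a non-trivial $B$ such that the positive function $y(t)=\E B(t+\rho Z)$ satisfies $\int(t-C)w_i(t)y(t)\,dt=0$ for all $i$. Now apply Lemma~\ref{lem:split} to $B$ at noise level $\rho$, together with $r-1$ thresholds at noise level $\gamma$. It gives a rule for group $i$ with
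\[
x_i=y\prod_{a\ne a(i)}\Phi_{b_a}.
\]
Since $p_i\phi_{g_i}x_i=w_iy$, condition \eqref{eq:bar} shows that the bar of group $i$ is $g_i$. Finally, $x_i\Phi_{g_i}=y\prod_{a=1}^r\Phi_{b_a}$ does not depend on $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Statement 3 implies statement 2, by Theorem~\ref{thm:mock} if $\gamma\ge1$ and by Theorem~\ref{thm:reshape}(a) if $\sigma_1\ne\sigma_2$. Statement 2 clearly implies statement 1. If statement 1 holds and $\sigma_1=\sigma_2$, then Proposition~\ref{prop:ordered} gives $\gamma\ge1$, so statement 3 holds. The last assertion follows from Theorem~\ref{thm:reshape}(a) and Proposition~\ref{prop:ordered}.
\end{proof}

\subsection{Making Many Employers Group Blind}

Unlike equal opportunity, IGM can hold at many costs at once.

\begin{theorem}\label{thm:igm}
Consider a Gaussian population and any $\gamma$.
\begin{enumerate}
\item[(a)] For any distinct costs $C_1,\dots,C_n$, some policy in which each rule is a lottery over $n$ thresholds satisfies IGM at all of these costs.
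\item[(b)] Some policy satisfies strong IGM if and only if $|\sigma_i^{-2}-\sigma_j^{-2}|<1$ for all $i,j$.
\end{enumerate}
\end{theorem}

The case $n=1$ of part (a) is the result of \cite{KRZ} for a known cost. Both parts begin by reweighting the scores so that the groups look identical to the employer. In part (b) the weights must be bounded, since they serve as admission probabilities. In part (a) they serve only to certify balance, and may be unbounded.

\begin{proof}[Proof of Theorem~\ref{thm:igm}]
(a) Fix a group $i$. For $l=1,\dots,n$, put $b_l=\gamma^2C_l$ and $f_l(t)=(t-C_l)\,p_i(t)\,\phi_{b_l}(t)$. We show that $f_1,\dots,f_n$ are $1$-balanced.

Define a positive function $\alpha$ by letting $\alpha(s)\phi(s)$ be the density of $N(-\mu_i/\sigma_i^2,\ \sigma_i^{-2}+\gamma^{-2})$. The formula for the Gaussian moment generating function gives
\[
\tilde x(t):=\int\alpha(s)\phi(s-t)\,ds=\exp\Big(-\frac{t^2}{2}-\frac{\mu_it}{\sigma_i^2}+\frac{(\sigma_i^{-2}+\gamma^{-2})\,t^2}{2}\Big).
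\]
So $p_i\phi_{b_l}\tilde x$ is proportional to the density of $N(C_l,1)$. Hence $f_l\tilde x$ is integrable, with integral $0$.

Let $\lambda\ne0$ and $h=(\sum_l\lambda_lf_l)*\phi$. By Fubini's theorem, $\int\alpha h=0$. Each $f_l$ is a positive multiple of $(t-C_l)e^{C_lt}p_i(t)\phi_0(t)$, so the $f_l$ are linearly independent. Convolution with $\phi$ is injective on integrable functions, so $h\not\equiv0$. Since $h$ is continuous and $\alpha>0$, the function $h$ must take a positive value. This proves balance.

Now apply Lemma~\ref{lem:monotone}(b) to each group, with one value of $K$ that is large enough for all of them. By \eqref{eq:shift} and \eqref{eq:bar}, we get $g_i(C_l)=b_l-K\gamma^2$ for every $i$ and $l$.

(b) Necessity is Proposition~\ref{prop:igm-limit}(c). Conversely, since $1/v_i=1+1/\sigma_i^2$, the condition says that $\max_iv_i<\min_j\sigma_j^2$. Choose $\omega$ strictly between these two numbers, and let $Q_i$ be the density of $N(0,\omega-v_i)$. Its variance is smaller than the variance $\sigma_i^2-v_i$ of $\AP_i$, so $Q_i/\AP_i$ is bounded. By Fact~\ref{fact:defer}, the college can give the admitted students of group $i$ the profile $Q_i$. Their types then have law $N(0,\omega)$ in every group.
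\end{proof}

\begin{example}[The minimum of the profiles]\label{ex:min}
Suppose that all variances are equal, so that all $v_i$ are equal. Gaussian convolution is injective, so strong IGM holds exactly when the admitted students of all groups have one common profile $Q$. If a fraction $q_i$ of group $i$ is admitted, then $q_iQ\le\AP_i$. Hence $\min_iq_i\le\int\min_j\AP_j$. This bound is attained by admitting with probability $\min_j\AP_j(\hat S)/\AP_i(\hat S)$, which is the pointwise-minimum rule of \cite{CCDRSS}. For two groups, the fraction rejected from each group is then the total variation distance between the two profiles.
\end{example}

\section{Models of Admission}\label{sec:discussion}

Our results concern what is feasible. Whether a feasible policy is desirable depends on considerations that the definitions leave out.

\paragraph{Burden on applicants:} Mock grades achieve equality by making everybody clear every group's bar. This rejects some applicants whom the employer would have hired, and admission rates can differ widely across groups (Example~\ref{ex:swap}). The proof of Theorem~\ref{thm:limit} shows that the product form is not an accident of our construction. Whenever the bars differ, each $x_i$ is divisible by the functions $\Phi_g$ of the other bars, up to finitely many complex zeros.

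\paragraph{Selectivity:} Lemma~\ref{lem:monotone} obtains monotonicity by raising the thresholds. The resulting lotteries satisfy the fairness conditions exactly, but they may admit very few students, and we prove no lower bound on their admission rates. The rule of Example~\ref{ex:min} can admit many students, but it turns away some of the highest scorers.

\paragraph{Knowledge of the employer:} Our policies for equal opportunity depend on the cost $C$, and Proposition~\ref{prop:two-costs} shows that in Gaussian populations this dependence is unavoidable. A college whose graduates face one hiring standard can obtain equal opportunity by a suitable choice of admission and grading policy. A college whose graduates face a finite number of different standards cannot obtain it at each of them, but it can still lead every employer to ignore group membership.

\end{document}
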